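# Stable laws and length normalization for local alignment kernels

Claude

*Autonomous unpublished manuscript*

We determine how the local alignment kernel of two unrelated sequences depends on their lengths. The letters are independent and identically distributed, the gap penalty is affine, and the substitution matrix is symmetric and not additive. Under a regularity condition on the parameters, and for lengths $m,n$ whose logarithms have ratio close to 1, the kernel divided by $(mn)^{1/\alpha}$ converges to a positive stable law of index $\alpha<1$. This division preserves positive definiteness, so it gives a valid kernel whose asymptotic null distribution does not depend on the lengths. We prove that every such scoring scheme becomes regular when a suitable constant is added to its substitution matrix. We also give an explicit test for regularity, which covers a standard DNA scheme without modification.

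## 1.1 Introduction

Long sequences resemble each other by chance more often than short ones. Database search programs correct for this by converting alignment scores into p-values. A kernel method is more constrained, because the corrected similarity must remain positive definite.

Vert et al. (2004) built the local alignment (LA) kernel from the convolution kernels of Haussler (1999). It adds up exponentiated scores over all local alignments with gaps. They observed that the usual normalization to unit norm penalizes long sequences, and left open the problem of removing the dependence on length by adapting the statistics of alignment scores to kernels.

Those statistics mostly concern the best alignment. Arratia and Waterman (1994) established a transition between logarithmic and linear growth of its score. Dembo et al. (1994) obtained the limit distribution without gaps, under an entropy condition. Siegmund and Yakir (2000) approximated p-values when gaps are few or very costly, and Chan (2005) proved a strong law under a summation test on the gap penalty.

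For sums over alignments, Yu and Hwa (2001) and Eddy (2008) predicted the tail exponent when the weights are the probabilities of a hidden Markov model (HMM). That is the boundary case $\alpha=1$, which our limit theorem does not address. Kschischo et al. (2005) studied other temperatures by methods of statistical physics. On the kernel side, Amin et al. (2025) analyzed universality. We know of no earlier limit law for the LA kernel in the range $\alpha<1$.

We prove such a law here, with the gap penalty and the temperature fixed. The main difficulty is that one chance similarity supports exponentially many alignments, whose total weight does not factorize along the sequences. We show that it factorizes up to exponentially decaying corrections, and derive a renewal theorem for it. This plays the role that the theorem of Kesten (1973) plays for products of finite random matrices.

Section 1.2 fixes the model. Section 1.3 states the limit law and the normalization, and section 1.4 exhibits regular parameters. Section 1.5 discusses the limitations. The proofs are in the appendices.

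## 1.2 Local Alignment Kernels on Random Sequences

### 1.2.1 Basic Notations

Let $\mathcal A$ be a finite alphabet and $S$ a symmetric substitution matrix. We assume throughout that $S$ is *not additive*, that is, not of the form $S(a,b)=u(a)+u(b)$. The gap penalty is $g(0)=0$ and $g(r)=d+e(r-1)$ for $r\ge1$, with $d\ge0$ and $e>0$. For $\beta>0$ put
$$k(a,b)=\exp(\beta S(a,b)),\qquad \gamma_r=\exp(-\beta g(r)).$$

An alignment $\pi$ of strings $\mathbf x,\mathbf y$ is a list of pairs of positions, increasing in both coordinates. Its weight has a factor $k(a,b)$ for each aligned pair of letters. It also has a factor $\gamma_r$ for each run of $r$ unaligned letters, in either string, between consecutive pairs. The LA kernel $K(\mathbf x,\mathbf y)$ is the sum of all these weights, the empty alignment contributing 1. It is positive definite whenever the matrix $k$ is (Vert et al., 2004).

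We write $G(\mathbf x,\mathbf y)$ for the *global* sum, in which leading and trailing unaligned runs are also charged.

It helps to draw a global alignment as a lattice path, with a horizontal move for each letter of $\mathbf x$ and a vertical move for each letter of $\mathbf y$. An aligned pair is a marked horizontal move followed by a marked vertical move. Between pairs, horizontal moves come first. Since $g$ is affine, the weight is a product of factors that depend on two consecutive moves. Cutting the path after $\ell$ moves, and unmarking a pair if it is split, gives
$$G(\mathbf x,\mathbf y)\le C_0\sum G(\mathbf x_1,\mathbf y_1)\,G(\mathbf x_2,\mathbf y_2).\tag{1.1}$$
The sum is over $\mathbf x=\mathbf x_1\mathbf x_2$ and $\mathbf y=\mathbf y_1\mathbf y_2$ with $|\mathbf x_1|+|\mathbf y_1|=\ell$. The constant $C_0\ge1$ can be chosen locally uniformly in the parameters.

### 1.2.2 Regular Parameters

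Let $X$ and $Y$ be independent sequences of independent letters, with a common law $q$ of full support. Write $K_{ij}$ and $G_{ij}$ for the values of $K$ and $G$ on their prefixes of lengths $i$ and $j$. For $0<s\le1$, (1.1) shows that
$$\Lambda(s)=\lim_{\ell\to\infty}\frac1\ell\ln\sum_{i+j=\ell}\mathbb E\,G_{ij}^s$$
exists. This function is convex and continuous. Define also the operator norm
$$N_{ij}(s)=\sup\left\{\mathbb E\big[\varphi(X)\,G_{ij}^s\,\psi(Y)\big]:\ \mathbb E\varphi^2=\mathbb E\psi^2=1\right\}.$$

**Definition 1.1** *The parameters $(S,g,\beta,q)$ are* regular with index $\alpha\in(0,1)$ *if $\Lambda(\alpha)=0$ and $N_{ij}(\alpha/2)$ decays exponentially in $i+j$.*

The first condition determines $\alpha$, and it already implies that $N_{ij}(\alpha/2)$ is bounded. The second says, informally, that large values of the kernel come from a resemblance between the sequences, and not from a separate peculiarity of each. It is the counterpart of the entropy condition of Dembo et al. (1994).

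## 1.3 Limit Law and Length Normalization

**Theorem 1.2** *Suppose the parameters are regular with index $\alpha$. There are $\kappa>0$ and $\delta_0>0$ such that the following holds as $m,n\to\infty$ with $\max(m,n)\le\min(m,n)^{1+\delta_0}$.*

*(i) $K_{mn}/(mn)^{1/\alpha}$ converges in law to the positive stable variable $W$ defined by*
$$\mathbb E\exp(-uW)=\exp\big(-\kappa\,\Gamma(1-\alpha)\,u^\alpha\big),\qquad u\ge0.$$
*For a fixed number of independent sequences whose lengths satisfy the same constraint, the values for the different pairs converge jointly to independent copies of $W$.*

*(ii) If $z^\alpha/(mn)\to\infty$ and $\ln z=O(\ln mn)$, then*
$$\mathbb P(K_{mn}>z)\sim\kappa\,mn\,z^{-\alpha}.$$

The proof is in appendix A. It needs no arithmetic assumption on the scores: the oscillations that affect the best score for integer matrices do not occur for the sum.

The scale $(mn)^{1/\alpha}$ is a product of one factor for each sequence. Dividing by it merely rescales the feature vectors, which gives the following.

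**Corollary 1.3** *If the parameters are regular and $k$ is positive definite, then*
$$\widehat K(\mathbf x,\mathbf y)=\frac{K(\mathbf x,\mathbf y)}{(\kappa\,|\mathbf x|\,|\mathbf y|)^{1/\alpha}}$$
*is a positive definite kernel on nonempty strings. For lengths as in theorem 1.2, its limit law on unrelated sequences depends only on $\alpha$. In the range of part (ii), a value $v$ has p-value $(1+o(1))v^{-\alpha}$.*

The theorem also describes the logarithmic score used in the experiments of Vert et al. (2004). For regular parameters, $\beta^{-1}\ln K_{mn}-(\alpha\beta)^{-1}\ln(mn)$ converges in law to $\beta^{-1}\ln W$.

## 1.4 Which Parameters Are Regular?

Let $M(\lambda)=\sum_{a,b}q_aq_b\exp(\lambda S(a,b))$. Let $\varrho(\lambda)$ be the largest eigenvalue of the matrix $\sqrt{q_aq_b}\exp(\lambda S(a,b))$.

**Theorem 1.4** *(i) If $\Lambda(\alpha)=0$ with $0<\alpha<1$, regularity is equivalent to $C_0\sum_{i+j=\ell}N_{ij}(\alpha/2)<1$ for one value of $\ell$.*

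*(ii) Let $(S,g,\beta,q)$ be any parameters as in section 1.2, and define $\mu_0$ by $\exp(\beta\mu_0)M(\beta)(\sum_{r\ge0}\gamma_r)^2=1$. There is $\mu_1>\mu_0$ such that $(S+\mu,g,\beta,q)$ is regular for every $\mu\in(\mu_0,\mu_1)$.*

*(iii) Suppose that some $\lambda>0$ satisfies*
$$M(2\lambda)\ge1\qquad\text{and}\qquad\varrho(\lambda)\Big(\sum_{r\ge0}\exp(-\lambda g(r))\Big)^2<1.\tag{1.2}$$
*Then $(S,g,\beta,q)$ is regular for every $\beta>0$ with $M(\beta)\ge1$.*

The proof is in appendix B. Adding $\mu$ to $S$ multiplies $k$ by a positive scalar. So by (ii), every non-additive scheme with $k$ positive definite can be adjusted to satisfy corollary 1.3, keeping its gap penalty and its temperature.

Part (iii) needs no adjustment. If $S$ has negative mean and a positive entry, choose $\lambda>0$ with $M(2\lambda)=1$. The matrix defining $\varrho(\lambda)$ then has Frobenius norm 1 and rank at least two, so $\varrho(\lambda)<1$. Hence (1.2) holds once $d$ exceeds an explicit constant.

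As an example, take uniform DNA with match score $2$, mismatch score $-3$, and $g(r)=5+2r$ for $r\ge1$. For $\lambda=0.4$ we have $M(0.8)>1.3$ and $\varrho(0.4)<0.783$, and the squared sum in (1.2) is below $1.234$. Since $M(0.64)>1$, this scheme is regular for every $\beta\ge0.64$.

## 1.5 Discussion and Conclusion

For regular parameters, the length correction of the LA kernel is a power of the length, and the corrected kernel can be read directly as a measure of significance.

We have not proved that the second condition of definition 1.1 follows from the first. In particular we have not verified it for the unshifted BLOSUM 62 parameters of Vert et al. (2004). The constants $\kappa$, $\delta_0$ and $\mu_1$ are not given in closed form. Finally, the normalization concerns distinct sequences, and it does not remove diagonal dominance.

## Appendix A: Proof of Theorem 1.2

Positive constants $c,C$ may change from line to line. We often use $(\sum u_i)^s\le\sum u_i^s$ for $s\le1$.

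Let $Z(\mathbf x,\mathbf y)$ be the part of $G(\mathbf x,\mathbf y)$ in which the last letters are aligned to each other, so that $Z(\mathbf xa,\mathbf yb)=k(a,b)G(\mathbf x,\mathbf y)$. It is supermultiplicative under concatenation. Together with (1.1) and regularity, this gives
$$\mathbb EZ_{ij}^\alpha\le1,\qquad\sum_{i+j=\ell}\mathbb EZ_{ij}^\alpha\ge c\quad(\ell\ge2),\qquad\mathbb EZ_{ij}^{\alpha/2}\le Ce^{-c(i+j)}.\tag{1.3}$$

### A.1 Disjoint Alignments

A *rectangle* $R$ is an interval of $X$ together with an interval of $Y$, and $|R|$ is its number of letters. Let $D(R,R')$ be the sum of the products of weights over all pairs of global alignments, one of $R$ and one of $R'$, that have no aligned pair in common.

**Lemma 1.5** *There is $\theta\in(\alpha/2,1)$ such that $\mathbb E\,D(R,R')^s\le Ce^{-c(|R|+|R'|)}$ for all $R,R'$ and all $s\in[\alpha/2,\theta]$.*

**Proof** Since $D\le e^{C(|R|+|R'|)}$, it suffices to treat $s=\alpha/2$. We combine coarse graining and fractional moments, in the spirit of Comets and Vargas (2006).

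We first record an inequality. Let $f_1,\dots,f_P$ be nonnegative functions of independent letters, each letter occurring in at most two of them. Split the variables of $f_r$ into inputs, which include those shared with earlier functions, and outputs, which include those shared with later ones. Then
$$\mathbb E\prod_rf_r\le\prod_r\|f_r\|_{L^2(\text{inputs})\to L^2(\text{outputs})}.\tag{1.4}$$
Indeed, integrating out the inputs of $f_1,f_2,\dots$ in turn applies these operators, each tensored with an identity.

Cut the plane into layers along the lines $i+j\in B\mathbb Z$, where $B$ is a large constant. Together the two paths fall into $P\ge(|R|+|R'|)/B$ pieces. All but at most four of them are *full*, meaning that they cross their layer. The *skeleton* is the list of cut points, and it has at most $(B+1)^P$ values. The pairs with a given skeleton have total weight at most $C^P\prod G(\text{piece})$, with $C$ independent of $B$.

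Apply (1.4) to the functions $G(\text{piece})^{\alpha/2}$, ordered by layer. Each operator norm is at most the Hilbert–Schmidt norm, which is bounded by (1.3). Two kinds of full pieces do better.

- A piece is *steep* if it has at most $\varepsilon B$ letters of one sequence. For a small fixed $\varepsilon$, counting its alignments gives $G\le Ce^{-cB}$.
- A piece is *isolated* if the other path has no piece in its layer, or has one whose starting abscissa differs by at least $3B$. By monotonicity of the paths, its inputs can then be taken to be its letters in one sequence, and its outputs its letters in the other. By regularity the norm is at most $Ce^{-cB}$.

Put $L=\lceil10/\varepsilon\rceil$ and $\delta=1/(10L)$. The skeletons with at least $\delta P$ steep or isolated pieces contribute at most $(C(B+1)e^{-c\delta B})^P$ to $\mathbb ED^{\alpha/2}$. Fix $B$ so that this is at most $2^{-P}$.

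Now group the layers into fixed bands of $L$ layers. For any other skeleton, with $P$ large, at least $P/(4L)$ bands are crossed by both paths using only pieces that are neither steep nor isolated. The paths enter such a band at abscissae within $3B$ of each other, and each advances by at least $10B$ in both coordinates. These two properties depend only on the crossings of the band boundaries.

Condition on those crossings, and sample the paths independently in proportion to their weights. Inside a band with the two properties, both paths can be redrawn through a common aligned pair. We begin and end the new portions with aligned pairs, so that they join the rest legally. The number of configurations in a band and the ratios of their weights are bounded. Hence, given everything outside the band, the paths share a pair in it with probability at least some $c'>0$.

The remaining part of $D$ is therefore at most $(1-c')^{P/(4L)}G(R)G(R')$. The Cauchy–Schwarz inequality and (1.3) finish the proof. ■

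### A.2 Alignments as Words

A *step* consists of two possibly empty runs of unaligned letters, one for each sequence, followed by an aligned pair of letters. A *word* $\omega$ is a finite sequence of steps. It has $|\omega|$ steps and $\|\omega\|$ letters. A *subword* consists of consecutive steps.

A word spells two strings, together with one of the alignments counted in their $Z$. Write $w(\omega)$ for the weight of that alignment, $q(\omega)$ for the probability of the letters, and $Z(\omega)$ for the value of $Z$ on the two strings, with $Z(\emptyset)=1$. Put
$$F(\omega)=q(\omega)w(\omega)Z(\omega)^{\alpha-1},\qquad\zeta(\omega)=\ln Z(\omega),\qquad a_p=\sum_{|\omega|=p}F(\omega).$$
Summing $F$ over the words that spell $(\mathbf x,\mathbf y)$ gives $q(\mathbf x)q(\mathbf y)Z(\mathbf x,\mathbf y)^\alpha$. Moreover
$$F(\omega\omega')=F(\omega)F(\omega')e^{-(1-\alpha)J(\omega,\omega')},\qquad J(\omega,\omega'):=\zeta(\omega\omega')-\zeta(\omega)-\zeta(\omega')\ge0.$$
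Clearly $|\zeta(\omega)|\le C\|\omega\|$. Since $F\le qw^\alpha$,
$$\sum_{|\omega|=p}F(\omega)e^{c\|\omega\|}\le C^p.\tag{1.5}$$
With (1.3), this yields $a_p\le Cp^2$. The sequence $a_p$ is submultiplicative, and it is not summable by (1.3). Hence $a_p\ge1$.

Call a property *rare* if the words of $p$ steps that have it carry $F$-mass at most $Ce^{-cp}$. If it also depends on random letters around the word, we average over them.

For $\sigma=\sigma_1\sigma^\circ\sigma_p$, with first step $\sigma_1$ and last step $\sigma_p$, let
$$\Delta(\sigma)=\zeta(\sigma)+\zeta(\sigma^\circ)-\zeta(\sigma_1\sigma^\circ)-\zeta(\sigma^\circ\sigma_p).$$
For a single step let $\Delta=\zeta$. Then $\zeta(\omega)$ is the sum of $\Delta$ over all subwords of $\omega$, and $J(\omega,\omega')$ is the sum over the subwords that cross the junction. Define $J(\omega,\omega',\omega'')$ as the sum over the subwords that cross at least one junction.

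For suitable constants, call $\sigma$ *good* if
$$\|\sigma\|\le C|\sigma|,\qquad\zeta(\sigma)\ge c|\sigma|,\qquad|\Delta(\sigma)|\le e^{-c|\sigma|}.$$

**Lemma 1.6** *Failing to be good is rare. This remains true if $\sigma$ is cut at prescribed steps into at most three factors and $F(\sigma)$ is replaced by the product of their masses.*

**Proof** The first condition follows from (1.5). Further cuts only increase the mass, so we also make $\sigma_1$ and $\sigma_p$ separate factors. Let $Z_*$ be the product of $Z$ over the factors. Once the string lengths of all factors are fixed, the mass of an event is at most $\mathbb E[Z_*^\alpha;\text{event}]$. There are polynomially many choices of these lengths for each value of $\|\sigma\|\ge2p$.

On $\{\zeta(\sigma)<\delta p\}$ we have $Z_*^\alpha\le e^{\delta p}Z(\sigma)^{\alpha/2}$. For small $\delta$, (1.3) gives the second condition.

For the third, exchange the tails of two alignments after their first common pair, as in Karlin and McGregor (1959). This preserves the product of the weights, so
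$$|Z(\sigma)Z(\sigma^\circ)-Z(\sigma_1\sigma^\circ)Z(\sigma^\circ\sigma_p)|\le D_*:=D(\sigma,\sigma^\circ)+D(\sigma_1\sigma^\circ,\sigma^\circ\sigma_p),$$
where subwords stand for their rectangles. Thus $|e^{\Delta(\sigma)}-1|\le D_*Z(\sigma_1)Z(\sigma_p)/Z_*^2$.

By (1.5) and the polynomial bound on $a_p$, the event that an end step has more than $\delta p$ letters has exponentially small mass. Outside it, $|e^\Delta-1|>e^{-\delta p}$ implies $Z_*^\alpha\le e^{C\delta p}D_*^{\alpha/2}$. Lemma 1.5 concludes for small $\delta$. ■

### A.3 Infinite Words

Suppose two or three independent random words have subword probabilities bounded by a constant times $F$. By lemma 1.6, their $J$ is tight, uniformly in their lengths. It is also approximated in probability by the contribution of subwords of bounded length. For two words, only the suffixes of the first and the prefixes of the second matter.

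**Lemma 1.7** *The sequence $a_p$ is bounded. There are probability measures $Q^+$ on right-infinite words and $Q^-$ on left-infinite words such that*
$$Q^+(\sigma\,d\eta)=F(\sigma)e^{-(1-\alpha)J(\sigma,\eta)}Q^+(d\eta),\tag{1.6}$$
*and symmetrically for $Q^-$. The probability measure $Q\propto e^{-(1-\alpha)J}Q^-\otimes Q^+$ is stationary, ergodic, and invariant under exchange of the two sequences.*

**Proof** Suppose $a_p=\max_{r\le p}a_r$. Under $F/a_p$, the probability of a given prefix or suffix is at most its $F$-mass. So $J$ is tight for two independent samples, and $a_{2p}\ge ca_p^2$. The running maximum therefore satisfies $A_{2p}\ge cA_p^2$. As it grows at most polynomially, $A_p\le1/c$.

Following the construction of conformal measures by Patterson (1976), normalize $F$ on the words of at most $P$ steps. A prefix $\sigma$ has probability at most $F(\sigma)$, and each length has probability $O(1/P)$. Along a subsequence the prefix probabilities therefore converge to those of a probability measure $Q^+$. The approximation of $J$ noted above gives (1.6). The construction of $Q^-$ is the same, and both are symmetric in the two sequences.

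By the Borel–Cantelli lemma, the series for $J$ converges absolutely, $Q^-\otimes Q^+$-almost surely. From (1.6),
$$Q(d\eta^-\,\omega\,d\eta^+)=\text{const}\cdot F(\omega)\,e^{-(1-\alpha)J(\eta^-,\omega,\eta^+)}\,Q^-(d\eta^-)\,Q^+(d\eta^+),\tag{1.7}$$
whether the origin is put before or after $\omega$. This proves stationarity. Up to null sets, an invariant event depends only on the past, and also only on the future. It is trivial because $Q$ is equivalent to a product measure. ■

In particular, $Q$ gives a subword $\sigma$ probability at most $CF(\sigma)$.

### A.4 Absence of Periodicity

Inserting $\sigma$ at the origin of a doubly infinite word changes $\zeta$ by
$$L_\sigma=\zeta(\sigma)+J(\eta^-,\sigma,\eta^+)-J(\eta^-,\eta^+).$$

**Lemma 1.8** *There is no $\tau>0$ such that $L_\sigma\in\tau\mathbb Z$ holds $Q$-almost surely for every $\sigma$.*

**Proof** Suppose there is one. Fix a $Q$-typical word $\eta$, on which the constants may now depend, and truncate it $P$ steps from the origin on both sides. Inserting or substituting finitely many letters amounts to replacing one subword by another. By (1.7), the resulting ratio of the values of $Z$ converges, as $P\to\infty$, to an element of $\exp(\tau\mathbb Z)$.

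Below, probabilities refer to an alignment counted in $Z$, sampled in proportion to its weight. All bounds are uniform in large $P$, and we omit integer parts. As $S$ is not additive, there are letters $a,a',b,b'$ such that $r(y)=k(a',y)/k(a,y)$ satisfies $r(b)\ne r(b')$.

*Localization.* For the strings spelled by $\sigma$, let $\epsilon(\sigma)$ be the probability that the sampled alignment shares only its last pair with $\sigma$. For fixed string lengths, $\sum F(\sigma)\epsilon(\sigma)=\mathbb E[Z^{\alpha-2}D']$, where $D'\le Z^2$ is the weight of the pairs sharing only the last pair. This is at most $\mathbb ED'^{\alpha/2}$.

By lemma 1.5 and Borel–Cantelli, $\epsilon(\sigma)\le Ce^{-c|\sigma|}$ for the subwords of $\eta$ that touch the origin. This bounds the probability of an excursion away from $\eta$ along $\sigma$. Let $s_-$ and $s_+$ be the $y$-positions of the last pair before, and the first pair after, the origin of $\mathbf x$. It follows that $H=\max|s_\pm|$ has an exponential tail.

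*A long run.* Insert $a^N$ at the origin of $\mathbf x$. Let $j$ be the number of aligned letters in the run, and define $s_\pm$ from the pairs outside it. Measure weights in units of $\gamma_N$ times the original $Z$. Deleting the run shows that the alignments with given $j$ and $H$ weigh at most
$$C^{j+1}e^{-cH}\binom Nj\binom{2H}j\le C^{j+1}e^{-cH/2}\binom Nj.$$

The total weight is at least $e^{cN}$. To see this, let $\sigma$ consist of the first $h$ steps after the origin. Force the alignment through both ends of $\sigma$, and align the first $h-1$ of its $y$-letters inside the run. By the ergodic theorem, $\|\sigma\|$ and the absolute contributions to $J$ at both ends are $O(h)$. So these alignments weigh at least $C^{-h}\binom N{h-1}$, and we take $h$ to be a small multiple of $N$.

Hence there are $\delta$ and $C_1$ such that $j\ge\delta N$ and $H\le C_1N$, except with probability $e^{-cN}$.

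Given the pairs outside the run, an alignment is specified by two subsets of size $j$, one in the run and one in $(s_-,s_+)$. Adding an element to each changes the weight by a bounded factor. If $j>(1-\delta)N$, remove $h=\delta N$ elements from each subset. This can be done in at least $(2\delta)^{-2h}$ ways, and each result arises at most $(C/\delta)^h$ times. After decreasing $\delta$, the event $j>(1-\delta)N$ is thus exponentially unlikely too.

*Two zones.* Cut $[-C_1N,C_1N]$ into intervals of length $\delta N/3$. In each, overwrite part of $\mathbf y$ with a block $b^{\varepsilon N}$ and a block $b'^{\,\varepsilon N}$. Weights change by factors $e^{O(\varepsilon N)}$, so the bounds above survive for small $\varepsilon$. The interval $(s_-,s_+)$ then contains blocks of both kinds.

With probability tending to 1, each block inside $(s_-,s_+)$ has at least $\delta'N$ aligned letters, for some $\delta'>0$. Indeed, if it has fewer, add $h=\delta'N$ letters of the block and $h$ letters of the run to the subsets. There are at least $\binom{\varepsilon N/2}h\binom{\delta N}h$ ways, and each result arises at most $4^h\binom Nh$ times. The ratio exceeds any given $C^h$ when $\delta'$ is small.

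*Smoothness along the run.* Condition on everything except the subset of the run, keeping its size $j$. The law of its $j+1$ gaps has bounded density with respect to an exchangeable law. So the two outer gaps are at most $\sqrt N$ with probability tending to 1, and we condition on them as well.

The inner gaps are then independent variables with probabilities proportional to $\gamma_\ell v^\ell$, conditioned on their sum. Choose $v$ so that this sum equals its mean. Since $\delta\le j/N\le1-\delta$, these laws form a compact aperiodic family with exponential tails. Two facts follow.

1. By Chernoff's bound, in every interval of the run of length proportional to $N$, the aligned fraction is $j/N+o(1)$ with probability tending to 1.
2. Give each position its rank in the subset, or 0 if it is unaligned. Fix $\xi>0$, and let $i,i'$ be at distance at least $\xi N$ from each other and from the ends. Moving either by one changes the joint law of their ranks by $o(1)$ in total variation. Indeed, the probability of given positive ranks is a product of three convolution probabilities divided by a fourth, and the local limit theorem applies to each. Rank 0 follows by subtraction from the one-position laws.

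Let $r_i$ be $r(y)$ if position $i$ is aligned to a letter $y$, and 1 if it is unaligned. Then $\mathbb E[r_ir_{i'}]$ is the factor by which $Z$ changes when both letters are replaced by $a'$. Its limit in $P$ lies in a fixed finite subset of $\exp(\tau\mathbb Z)$. By fact 2, for large $N$ this limit is the same for all separated pairs $i,i'$.

Divide the run into intervals $I$ of length $\delta'N/3$, and let $\bar r_I$ be the average of $r_i$ over $I$. As $\xi$ is arbitrary, $\mathbb E(\bar r_I-\bar r_{I'})^2\to0$ for all $I,I'$, when $P\to\infty$ and then $N\to\infty$.

But with probability tending to 1, some $I$ has all its partners in a $b$-block and some $I'$ has all its partners in a $b'$-block. By fact 1, $|\bar r_I-\bar r_{I'}|\ge\delta|r(b)-r(b')|-o(1)$ for these two. The number of intervals is bounded, so this is a contradiction. ■

We deduce a statement of Choquet–Deny type.

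**Lemma 1.9** *Let $f$ be measurable, with $f(\sigma\eta,\ s+\zeta(\sigma)+J(\sigma,\eta))=f(\eta,s)$ for all $\sigma$, almost everywhere for $Q^+\otimes ds$. Then $f$ is constant almost everywhere.*

**Proof** After truncation and convolution in $s$, we may assume $f$ is bounded and Lipschitz in $s$. Work under $Q$, with shift $T$. Let $\eta^{(p)}$ be the future $\eta$ with $\sigma$ inserted after step $p$. Using the hypothesis twice gives $f(\eta^{(p)},s+L^{(p)})=f(\eta,s)$, where $L^{(p)}-L_\sigma\circ T^p\to0$ in probability.

By (1.7) and stationarity, the laws of $\eta^{(p)}$ are absolutely continuous with respect to that of $\eta$, uniformly in $p$. Approximating $f$ by functions of finitely many steps shows that $f(\eta^{(p)},s)-f(\eta,s)\to0$ in probability, locally uniformly in $s$. Hence
$$f(\eta,s+L_\sigma\circ T^p)-f(\eta,s)\to0\quad\text{in probability}.$$

Let $v$ be in the essential range of $L_\sigma$. Multiply the absolute difference by the indicator of $|L_\sigma\circ T^p-v|<\varepsilon$ and average over $p$. The ergodic theorem gives $|f(\eta,s+v)-f(\eta,s)|\le C\varepsilon$, so $v$ is a period. By lemma 1.8 the periods are dense, and $f$ does not depend on $s$. It is then shift invariant, hence constant. ■

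### A.5 A Renewal Theorem

For a finite word $\omega$ and an infinite word $\eta$, *window $r$* consists of the last $\min(r,|\omega|)$ steps of $\omega$ and the first $r$ steps of $\eta$. It is *fine* if all its subwords with at least $r/2$ steps are good. When $r\le|\omega|$, we may also require that the last $r$ steps of $\omega$ avoid a given rare property.

Let the *radius* $\rho$ be the largest $r$ whose window is not fine, or 1 if there is none. Both $J(\omega,\eta)$ and $\zeta(\omega\eta_1)-\zeta(\omega)$ are $O(\rho)$. For $r>\rho$, window $r$ determines them up to $Ce^{-cr}$.

**Lemma 1.10** *Uniformly in $t$, the $F\otimes Q^+$-mass of $\{\rho=r,\ \zeta(\omega)\in[t,t+1]\}$ is at most $Ce^{-cr}$. The symmetric statement holds at the left end of $\omega$.*

**Proof** Let $U(t)$ be the $F$-mass of $\{\zeta\in[t,t+1]\}$. Lemmas 1.6 and 1.7 give $U(t)\le C(1+t_+)$. They also show that words with $|\omega|<4r$ contribute at most $Ce^{-cr}$.

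Otherwise write $\omega=\omega'\sigma$ with $|\sigma|=r$. If $\rho=r$, all windows from $2r$ on are fine, so $|\zeta(\omega)-\zeta(\omega')|\le Cr$. Since $F(\omega)\le F(\omega')F(\sigma)$, the mass in question is at most
$$Ce^{-cr}\Big(1+\sup_{s\le t+Cr}U(s)\Big).\tag{1.8}$$

It remains to bound $U$. Among the words counted in $U(t)$, consider those with $Q^+(\rho\le r_0)\ge1/2$. By (1.6), their $F$-mass is at most $C(r_0)$ times the $Q^+$-measure of their cylinder. Those that are minimal in the prefix order have disjoint cylinders. Every other one extends a minimal one by a word $\sigma$ with $\zeta(\sigma)\le1$, and such words $\sigma$ have finite total mass. So this part of $U(t)$ is bounded.

The rest is at most twice the sum of (1.8) over $r>r_0$. For large $r_0$ and all small $\varepsilon$, the finite number $U_\varepsilon=\sup_tU(t)e^{-\varepsilon t_+}$ therefore satisfies $U_\varepsilon\le C+U_\varepsilon/2$. Let $\varepsilon\to0$. ■

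**Lemma 1.11** *There is $u>0$ such that, for bounded functions $\varphi$ of finitely many initial steps, bounded functions $\psi$ of finitely many final steps, and Lipschitz $h$ of compact support,*
$$U_t(\varphi,\psi,h):=\sum_\omega F(\omega)\varphi(\omega)\psi(\omega)h(\zeta(\omega)-t)\ \longrightarrow\ u\,Q^+(\varphi)\,Q^-(\psi)\int h\qquad(t\to\infty).$$

**Proof** Let $b_p(\eta)$ be a fixed bounded function of the $r$ steps on each side of position $p$. Put
$$H_t(\eta)=\sum_{p\ge r}b_p(\eta)\,h(\zeta(\eta_1\cdots\eta_p)-t).$$
The number of $p$ for which $\zeta(\eta_1\cdots\eta_p)$ is within a given distance of $t$ is bounded in $L^2(Q^+)$. This follows from lemma 1.10, because a prefix $\omega\sigma$ has probability at most $F(\omega)F(\sigma)$, and a return to the same range forces $\zeta(\sigma)\le C$. So $t\mapsto H_t$ is bounded and Lipschitz in $L^2$.

For the same reason, $H_{t+\zeta(\sigma)+J(\sigma,\eta)}(\sigma\eta)-H_t(\eta)\to0$ in probability. Every weak limit of $(\eta,s)\mapsto H_{t+s}(\eta)$ thus satisfies the hypothesis of lemma 1.9, and is constant. Consequently, for every $s$,
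$$Q^+(\varphi H_{t+s})-Q^+(\varphi)Q^+(H_t)\to0.$$

Choose $b=\psi\cdot\min(A,e^{(1-\alpha)J_r})$, where $J_r$ is $J$ computed within window $r$. Apply (1.6), and let $r\to\infty$ and then $A\to\infty$. Lemma 1.10 makes the errors small uniformly in $t$, and we obtain
$$U_{t+s}(\varphi,\psi,h)-Q^+(\varphi)\,U_t(1,\psi,h)\to0.$$
The same argument applies from right to left. By the tightness in lemma 1.10, every subsequential limit has the stated form for some $u\ge0$.

To identify $u$, let $\chi(s)=\min(1,s_+)$. Telescoping along a $Q^+$-typical word gives, for $t>0$,
$$1=\sum_\omega F(\omega)\int e^{-(1-\alpha)J(\omega,\eta)}\big[\chi(\zeta(\omega\eta_1)-t)-\chi(\zeta(\omega)-t)\big]\,Q^+(d\eta).$$
The bracket vanishes unless $|\zeta(\omega)-t|\le C\rho$, so lemma 1.10 allows us to pass to the limit:
$$1=u\iint e^{-(1-\alpha)J(\eta^-,\eta)}\big[\zeta(\eta_1)+J(\eta^-,\eta_1)\big]\,dQ^-dQ^+.$$
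Hence $u$ is positive and does not depend on the subsequence. ■

### A.6 The Tail in One Box

**Lemma 1.12** *There is $\kappa>0$ such that $\mathbb P(K_{LL}>e^t)\sim\kappa L^2e^{-\alpha t}$ as $t\to\infty$, uniformly for $L/t^4$ in compact subsets of $(0,\infty)$.*

**Proof** Write $K=K_{LL}$. By (1.3), $\mathbb EK^\alpha\le CL^4$. As in Siegmund and Yakir (2000), we insert the factor $\sum_\pi w(\pi)/K=1$ into the probability. A nonempty local alignment is a starting corner $o$ together with a word $\omega$ whose first step has no gap. Therefore
$$e^{\alpha t}\,\mathbb P(K>e^t)=(1+o(1))\sum_o\sum_\omega F(\omega)\,\mathbb E\,\Psi\big(K/Z(\omega),\ \zeta(\omega)-t\big),\tag{1.9}$$
where $\Psi(v,s)=v^{-1}e^{-\alpha s}\mathbf 1\{s>-\ln v\}$ and the expectation is over the letters outside $\omega$. Since $K\ge Z(\omega)$, we have $\Psi\le\min(1,e^{-\alpha s})$.

Fix $o$. Words with more than $Ct$ letters contribute $o(1)$, by lemma 1.6 and (1.5). So the inner sum is $O(t)$, and the corners within $2t^2$ of the boundary contribute $O(Lt^3)=o(L^2)$. We discard them.

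A word with at most $\varepsilon t$ letters has $\mathbb E\Psi\le\mathbb P(K>e^t)/q(\omega)\le CL^4e^{C\varepsilon t-\alpha t}$. Up to $o(1)$, we may thus keep only good words with $ct\le|\omega|\le Ct$.

Let $V^-(\omega)Z(\omega)$ be the weight of the local alignments that end with the last pair of $\omega$. Let $V^+(\omega)Z(\omega)$ be the sum of $Z$ over all rectangles that start at $o$. Both $V^-$ and $V^+$ are at least 1. Exchanging tails gives
$$|(K-1)Z(\omega)-V^-V^+Z(\omega)^2|\le\mathcal D,\qquad\mathbb E\mathcal D^\theta\le CL^8,$$
where $\mathcal D$ is twice the sum of $D(R,R')$ over the rectangles of the box. Choose $\delta>0$ with $(2-\delta)\theta>\alpha$. Then
$$\mathbb E\big[Z^\alpha;\ \mathcal D>Z^{2-\delta},\ Z\ge e^{ct}\big]\le CL^8e^{-c't}.$$
So $K/Z(\omega)=V^-V^++o(1)$, outside mass $o(1)$.

We may compute $V^\pm$ with infinite random flanks around $\omega$. The added alignments span at least $t^2$ letters, so their total weight has $\alpha/2$-moment at most $Ce^{-ct^2}$, while fixing the letters of $\omega$ costs only $e^{Ct}$.

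For a word $\sigma$ of $r$ steps with such flanks, the following events are rare:

- removing the last step changes $V^-(\sigma)$ by more than $e^{-cr}$;
- removing the first step changes $V^+(\sigma)$ by more than $e^{-cr}$;
- $V^-(\sigma)$ or $V^+(\sigma)$ exceeds $e^{Cr}$.

The first two are proved like the bound on $\Delta$ in lemma 1.6, with one endpoint left free. Lemma 1.5 is summable over that endpoint. The third follows from Markov's inequality, because $V^\pm Z$ has bounded $\alpha/2$-moment by (1.3), and $q(\sigma)\ge e^{-Cr}$ for good $\sigma$.

Include these events in the definitions of the left and right radii. Words with a radius of at least $|\omega|$ have mass $o(1)$. For the others, if the larger radius is $r$, then $\Psi$ vanishes unless $\zeta(\omega)\ge t-Cr$. By lemma 1.10 they contribute at most $Cre^{-cr}$.

For bounded radii, $V^-$ is approximated uniformly by its value on a long prefix, and $V^+$ by its value on a long suffix. Lemma 1.11 applies, since $\Psi(v,\cdot)$ has only one jump and the limit measure has no atoms in $s$. As $\int\Psi(v,s)\,ds=v^{\alpha-1}/\alpha$, the inner sum of (1.9) tends to
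$$\kappa=\frac u\alpha\,\mathbb E\Big[\mathbf 1\{\text{the first step has no gap}\}\,(V^-V^+)^{\alpha-1}\Big].$$
Here $V^-$ and $V^+$ are the finite limits obtained under $Q^+\otimes Q^-$ with independent flanks. Thus $0<\kappa<\infty$. ■

### A.7 Boxes Sharing a Sequence

Put $A(\mathbf x)=\sum_{\mathbf y}q(\mathbf y)G(\mathbf x,\mathbf y)^\alpha$, summed over strings of all lengths. Given $\delta>0$, call a rectangle with strings $\mathbf x,\mathbf y$ *heavy* if $\max(A(\mathbf x),A(\mathbf y))>Z(\mathbf x,\mathbf y)^{\alpha/2-\delta}$.

**Lemma 1.13** *There are $\delta\in(0,\alpha/2)$ and $\alpha'\in(\alpha,1)$ such that $\sum_{i,j}\mathbb E[Z_{ij}^{\alpha'};\ \text{heavy}]<\infty$.*

**Proof** We have $\mathbb EA(X_1\cdots X_i)\le C(i+1)$, since $\mathbb EG_{ij}^\alpha$ is bounded, and is exponentially small for $j>Ci$. Use $\sqrt A$ as both test functions in $N_{ij}(\alpha/2)$. This shows that the event $A(\mathbf x)A(\mathbf y)\ge e^{-c\|\omega\|}Z(\omega)^\alpha$ is rare for small $c$.

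Cutting alignments gives $A(\mathbf x\mathbf x')\le C_1A(\mathbf x)A(\mathbf x')$ with $C_1\ge1$. Hence
$$\Phi(\omega)=\ln(C_1A(\mathbf x))-\alpha\zeta(\omega)/2$$
is subadditive, and it is $O(\|\omega\|)$. By Kingman's theorem, $\Phi/|\omega|$ converges under $Q$ to a constant. By symmetry the constant is the same for $\mathbf y$. The previous paragraph shows that it is negative, say $-2c_1$.

By (1.7) and the tightness of $J$, the $F$-mass of $\{|\omega|=p,\ \Phi>-c_1p\}$ tends to 0. With (1.5), for each fixed $v>0$,
$$\limsup_{p\to\infty}\sum_{|\omega|=p}F(\omega)e^{v\Phi(\omega)/p}\le e^{-c_1v}\sup_pa_p.$$
Choose $v$ and then a large $p$ to make the sum less than 1. The function $Fe^{(v/p)\Phi}$ is submultiplicative, so its total mass decays exponentially in the number of steps. Hence $\Phi(\omega)>-c|\omega|$ is rare for small $c$.

Since $\zeta\le C|\omega|$ on good words, heaviness is rare for small $\delta$. Finally $Z^{\alpha'-\alpha}\le e^{C(\alpha'-\alpha)\|\omega\|}$, and (1.5) gives the claim for $\alpha'$ close to $\alpha$. ■

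### A.8 End of the Proof

Take $\delta_0=\delta$ from lemma 1.13. Let $z\ge(mn)^{1/\alpha}$ with $t=\ln z=O(\ln mn)$, and put $\mathcal E=mnz^{-\alpha}\le1$. Tile the $m\times n$ rectangle by boxes of side $L=\lceil t^4\rceil$, leaving margins narrower than $L$. Let $K_\square$ be the kernel of a box.

*Reduction to boxes.* The alignments with bounding rectangle $R$ weigh at most $Z(R)$. By (1.3), those with $|R|>Ct$ have total weight at most 1, except with probability $o(\mathcal E)$. The others that lie in no box have a total whose $\alpha$-moment is $O(mnt^3/L+(m+n)Lt^2)=o(mn)$. Therefore, for each $\varepsilon>0$,
$$\mathbb P\Big(\big|K_{mn}-\sum K_\square\big|>\varepsilon z\Big)=o(\mathcal E).\tag{1.10}$$

*Small boxes.* Use lemma 1.12 above the level $\sqrt z$, and $\mathbb EK_\square^\alpha\le CL^4$ below it. This gives
$$z^{-1}\,\mathbb E\sum K_\square\mathbf 1\{K_\square\le\varepsilon z\}\le(C\varepsilon^{1-\alpha}+o(1))\,\mathcal E.\tag{1.11}$$

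*Large boxes.* Let $K'_\square$ retain only the alignments whose bounding rectangle is not heavy and has $Z\le z^{1+\delta}$. By lemma 1.13 and (1.3),
$$\sum\mathbb P(K_\square-K'_\square>\varepsilon z)=O\big(mnz^{-\alpha'}+mnL^2z^{-\alpha(1+\delta)}\big)=o(\mathcal E).$$
Hence $\sum\mathbb P(K'_\square>vz)\sim\kappa v^{-\alpha}\mathcal E$ for each $v>0$.

A retained rectangle has $A(\mathbf x)\le z^{\alpha/2-\delta/2}$, so
$$\mathbb E\big[(K'_\square)^\alpha\mid X\big]\le L^4z^{\alpha/2-\delta/2},$$
and similarly given $Y$. Two boxes that share an interval of one sequence are independent given that sequence. The probabilities that both have $K'_\square>\varepsilon z$ thus add up, over all such pairs, to
$$O\big(\mathcal E\,(m+n)\,L^8z^{-\alpha/2-\delta/2}\big)=o(\mathcal E),\tag{1.12}$$
by the constraint on $m$ and $n$.

For (i), take $\mathcal E=1$. We use the Poisson approximation of Arratia et al. (1989). It concerns indicators each of which is independent of all those outside its neighborhood. Their joint law is within $4(b_1+b_2)$, in total variation, of that of independent Poisson variables with the same means. Here $b_1$ sums the products of the means over neighboring pairs, and $b_2$ sums the joint means over distinct neighboring pairs.

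Apply it to the indicators that $K'_\square/z$ lies in given disjoint intervals bounded away from 0. Then $b_1\to0$ by lemma 1.12, and $b_2\to0$ by (1.12). So the points $K_\square/z$ converge to a Poisson process on $(0,\infty)$ with intensity $\kappa\alpha v^{-1-\alpha}dv$. By (1.10) and (1.11), $K_{mn}/z$ converges to the sum of its points, whose Laplace exponent is
$$\int_0^\infty(1-e^{-uv})\,\kappa\alpha v^{-1-\alpha}\,dv=\kappa\,\Gamma(1-\alpha)\,u^\alpha.$$
For several sequences, use a common $L$. Boxes are again dependent only through a shared interval, and the same estimate (1.12) applies. The limiting Poisson processes are therefore independent.

For (ii), $\mathcal E\to0$. The lower bound follows from Bonferroni's inequality and (1.12). Conversely, fix $0<\varepsilon'<\varepsilon<1/2$. If $K_{mn}>z$, one of the following occurs:

- the error in (1.10) exceeds $\varepsilon z$;
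- two boxes exceed $\varepsilon'z$;
- the boxes below $\varepsilon'z$ sum to more than $\varepsilon z$;
- one box exceeds $(1-2\varepsilon)z$.

The first two events have probability $o(\mathcal E)$. The last two have total probability at most $(C\varepsilon'^{\,1-\alpha}/\varepsilon+\kappa(1-2\varepsilon)^{-\alpha}+o(1))\mathcal E$. Let $\varepsilon'\to0$ and then $\varepsilon\to0$. ■

## Appendix B: Proof of Theorem 1.4

Put $n_\ell(s)=\sum_{i+j=\ell}N_{ij}(s)$. The operator norm is monotone on nonnegative kernels and multiplicative on tensor products. So (1.1) gives
$$n_{\ell+\ell'}(s)\le C_0\,n_\ell(s)\,n_{\ell'}(s),$$
which proves (i). In particular, $n_\ell(s)\to0$ implies exponential decay, and hence $\Lambda(s)<0$.

Summing over alignments according to their number $p$ of pairs gives
$$\sum_{i,j}v^{i+j}\,\mathbb EG_{ij}=\sum_{p\ge0}\big(v^2M(\beta)\big)^p\Big(\sum_r\gamma_rv^r\Big)^{2p+2}.$$
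Therefore $\Lambda(1)$ has the sign of $M(\beta)(\sum_r\gamma_r)^2-1$.

**Proof of (iii)** Since $M(\lambda)\le\varrho(\lambda)<1$ and $M$ is convex with $M(0)=1$, we have $s:=\lambda/\beta<1$. For one alignment with $p$ pairs, the $s$-th power of the weight has operator norm $\varrho(\lambda)^p$ times its gap factors. By (1.2) these norms have a finite sum over all alignments. Thus $n_\ell(s)$ decays exponentially and $\Lambda(s)<0$.

As $\Lambda(1)>0$, there is a root $\alpha\in(s,1)$. If $2s\le1$, the gapless alignment and $M(2\lambda)\ge1$ give $\Lambda(2s)\ge0$. So $\alpha\le2s$ in every case. Hölder's inequality then gives $N_{ij}(\alpha/2)\le N_{ij}(s)^{\alpha/(2s)}$. ■

**Proof of (ii)** First take $\mu=\mu_0$, so that $\Lambda(1)=0$. Then $qw$ is a probability distribution on steps, and independent steps form a pair HMM. We show that $n_\ell(1/2)\to0$.

For fixed lengths $i+j=\ell$, let $\nu(\mathbf x,\mathbf y)=q(\mathbf x)q(\mathbf y)Z(\mathbf x,\mathbf y)$. This is the probability that some prefix of the random word spells $(\mathbf x,\mathbf y)$. The matrix $\sqrt\nu$ has norm equal to a constant times $N_{i-1,j-1}(1/2)$. If $\min(i,j)<\ell/4$, the total mass of $\nu$ is exponentially small.

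Otherwise let $\nu_1,\nu_2$ be the marginals of $\nu$. For any set $E$ of pairs, the Cauchy–Schwarz inequality gives
$$\|\sqrt\nu\|^4\le\sum\sqrt{\nu(\mathbf x,\mathbf y)\nu(\mathbf x',\mathbf y')}\sqrt{\nu(\mathbf x,\mathbf y')\nu(\mathbf x',\mathbf y)}\le\nu(E^c)^{1/2}+(\nu_1\otimes\nu_2)(E)^{1/2}.\tag{1.13}$$
It therefore suffices to decide, from the first $\ell/4$ letters, whether two sequences come from the same random word or from independent ones. We use block sums. Related tests were used for deletion channels by Holden et al. (2018) and by Jeong and Pernice (2026).

Because $S$ is not additive, the two letters of an aligned pair are dependent. So there are letters $a,b$ whose indicators, on the two sides, have positive covariance. Subtract a constant from each indicator so that its sum over the letters of one step, on its side, has mean zero. The two step sums still have positive covariance, since the two gap runs and the pair are independent.

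Let $\bar m$ be the mean number of letters per step on one side, and let $B=\lfloor\ell^{0.7}\rfloor$. For $h\le\ell^{0.2}$, let $U_h$ and $V_h$ be the sums of the centered indicators over the positions in $(\bar mB(h-1),\bar mBh]$. Let $T$ be the average over $h$ of $\tanh(U_h/\sqrt B)\tanh(V_h/\sqrt B)$.

By Bernstein's inequality, the following hold except with probability $C\exp(-c\ell^{0.1})$:

- for each such $h$, step $hB$ ends within $\sqrt\ell$ of position $\bar mBh$ on both sides;
- among the first $\ell/4$ letters, every sum over at most $2\sqrt\ell$ consecutive letters has absolute value at most $\ell^{0.3}=o(\sqrt B)$.

On this event, replacing the blocks of letters by blocks of $B$ steps changes $T$ by $o(1)$. After this replacement, $T$ is an average of independent bounded variables. By the central limit theorem, their mean tends to some $c_*>0$ for one word, and to 0 for independent words.

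Take $E=\{T>c_*/2\}$. Hoeffding's inequality bounds both terms of (1.13) by $C\exp(-c\ell^{0.1})$. Thus $n_\ell(1/2)\to0$ at $\mu_0$.

It follows that $\Lambda(1/2)<0$, and by convexity $\Lambda<0$ on $[1/2,1)$. Now $\Lambda$ is Lipschitz in $\mu$, and $\Lambda(1)>0$ for $\mu>\mu_0$. So for $\mu$ slightly above $\mu_0$ there is a root $\alpha(\mu)<1$, which tends to 1 as $\mu\downarrow\mu_0$.

Fix $\ell$ with $C_0n_\ell(1/2)<1$ at $\mu_0$. This inequality involves finitely many finite matrices, so it persists for $(\mu,\alpha(\mu)/2)$ near $(\mu_0,1/2)$. Part (i) concludes. ■
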